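# A SHORT PROOF OF THE CHARACTERIZATION OF MAXIMIN CERTIFICATION IN THE FINITE EXACT SETTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender runs diagnostic episodes against an opponent who knows the game and adaptively selects each transcript law from a convex set. Anonymous (2026) determined when the defender can certify an ε-maximin policy, for finite models, queries and alphabets, an exact solver, no model error and small δ. For a learner that keeps only the transcripts, certification is possible exactly when every group of models sharing a law at each query also shares a policy. We give a short, self-contained proof of the whole theorem, including its confidence sequence and explicit deadline. One lemma about balls of models serves both directions, and the probabilistic work consists of two expectation bounds. The termination argument makes no assumption on the transcripts. Under the same finiteness, exactness and separation conditions, it therefore also gives an exponential tail for the exit time on arbitrary data.

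## 1 INTRODUCTION

A defender can stop testing once one policy is good enough for all the models that remain plausible. An informed opponent can prevent this if several models with no common policy can all produce the same feedback. The main result of Anonymous (2026), which we call *the source*, says that in the finite exact setting, for small δ, nothing else can prevent it. The result is Theorem 4.4 there, with details in Theorems E.6 and E.7.

The source follows the conflicting groups one at a time. It finds a separating query for each, shows that each loses a member, and uses Helly's theorem to return to the confidence set. A comparison with binomial variables converts query counts into episodes, and a limit in a second error budget gives correctness.

We work with a single set instead. Fix one transcript law for each query, and call the models within distance $r$ of these laws a *ball*. The source's separation constant is the smallest radius at which a ball centered on laws of a given model can lack a common policy. At radius zero, such a ball gives the opponent its strategy. At positive radius, a ball contains the learner's confidence set. While that model survives, the run can therefore continue only if some query has been used fewer than a fixed number $L$ of times. The mean of $\sum_q 2^{L-N_q(n)}$, with $N_q(n)$ the count of query $q$, bounds the probability of this.

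This note makes three contributions, all in the finite exact setting. (i) A proof of the full theorem from one geometric lemma and two expectation bounds, with the classical ingredients proved along the way (Theorem 4.4). (ii) Slightly better guarantees for the unchanged algorithm: coverage error $\delta/M$ for $M$ models, and a deadline no later than the original. (iii) Under positive separation, an exponential tail for the exit time on arbitrary transcripts, which replaces the source's separate proof of almost sure stopping (Corollary 4.5).

## 2 RELATED WORK

The problem, the algorithm and the theorem come from Anonymous (2026), whose proof is the only earlier one we know. Testability through separation of convex hulls goes back to Le Cam and Kraft (Kraft, 1955); Larsson et al. (2026) remove its domination assumption. Brandão et al. (2020) test two convex classes against an adaptive adversary, and Modak et al. (2025) treat the sequential version. Both study error exponents for two hypotheses, whereas a conflict here may involve many. Stopping when one answer is correct throughout a confidence region is the rule of Degenne & Koolen (2019), who have one law per model and arm.

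Our tools are classical. We use Radon's (1921) proof of Helly's theorem and the exponential-moment argument of Hoeffding (1963) and Azuma (1967). The sum of powers of two is an instance of Chernoff's (1952) method, in the style of the potential of Erdős & Selfridge (1973). Appendix B compares the two proofs step by step.

## 3 PROBLEM SETTING

**Models and objective.** Let $\Theta$ be a set of $M<\infty$ models, and let $X$ be a compact convex policy set of affine dimension $p$. Each loss $\mathrm{Gap}_\theta:X\to[0,\infty)$ is continuous and convex, with minimum zero. This covers the zero-sum losses $\mathrm{Gap}_\theta(x)=v_\theta^\star-\min_{y\in Y}x^\top A_\theta y$ of the source. Fix $\varepsilon>0$ and write

$$\mathcal U(\theta)=\{x\in X:\mathrm{Gap}_\theta(x)\le\varepsilon\},\qquad \Gamma(C)=\min_{x\in X}\max_{\theta\in C}\mathrm{Gap}_\theta(x).$$

A nonempty $C\subseteq\Theta$ is a *conflict* if $\Gamma(C)>\varepsilon$, or equivalently if $\bigcap_{\theta\in C}\mathcal U(\theta)=\varnothing$. Supersets of conflicts are conflicts, and singletons are not. We take $M\ge2$. For $M=1$ the algorithm returns an optimal policy at once, and the coverage proof is unchanged.

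**Queries and feedback.** Each query $q$ in a finite pool $\mathcal Q$ has an alphabet of size at most $S$. Each model $\theta$ assigns to $q$ a nonempty compact convex set $\mathcal P_\theta(q)$ of laws on that alphabet. In the source these are the polytopes induced by the opponent's best responses.

In episode $t$ the learner draws $q_t$ and observes $Z_t$. Let $\mathcal G_t$ consist of the past and $q_t$, and let $\mu_t$ be the law of $Z_t$ given $\mathcal G_t$. The opponent's selector is *admissible* under $\theta$ if $\mu_t\in\mathcal P_\theta(q_t)$ for all $t$.

A learner is *$(\varepsilon,\delta)$-correct* if, under every $\theta$ and every admissible selector, it returns a policy in $\mathcal U(\theta)$ in finite time with probability at least $1-\delta$. It is *transcript-only* if its possibly randomized decisions use nothing from the episodes except the queries and transcripts. Only the converse needs this restriction.

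**Separation.** A conflict $\Xi$ is *anchored at $\theta$* if $\theta\in\Xi$ and $|\Xi|\le p+2$. With all distances in the sup norm, put

$$\varsigma_0(\theta)=\min_{\Xi\text{ anchored at }\theta}\ \max_{q\in\mathcal Q}\ \min_{P_q\in\mathcal P_\theta(q)}\ \max_{\vartheta\in\Xi\setminus\{\theta\}}\mathrm{dist}\big(P_q,\mathcal P_\vartheta(q)\big),\tag{3.1}$$

where $\min\varnothing=+\infty$.

**Confidence sets.** Let $N_q(n)$ count the uses of $q$ in $n$ episodes, and let $\widehat P_{q,N}$ be the empirical law of its first $N$ transcripts. For $\delta\in(0,1)$ define

$$\beta_N=\sqrt{\frac1{2N}\log\frac{2N(N+1)|\mathcal Q|SM}{\delta}},\qquad N^\star(\varsigma)=\min\{N\ge1:2\beta_N<\varsigma\}.$$

The radii decrease to zero, because $2\beta_N^2=\log(cN)/N+\log(N+1)/N$ with $c=2|\mathcal Q|SM/\delta>e$.

Tests take place at a set $\mathcal T$ of counts that meets $[N,5N/4]$ for every integer $N\ge1$. Testing at every count qualifies. So does the source's schedule $\{1,2,3\}\cup\{m2^j:4\le m\le7,\ j\ge0\}$, whose consecutive ratios from $4$ onward are at most $5/4$. The nested confidence sets are

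$$C_n=\big\{\theta:\ \mathrm{dist}(\widehat P_{q,N},\mathcal P_\theta(q))\le\beta_N\ \text{ for all }q\text{ and all }N\in\mathcal T\text{ with }N\le N_q(n)\big\}.$$

**Algorithm 1.** Fix $\gamma\in(0,1]$ and a law $\lambda_0$ of full support on $\mathcal Q$. At each time $n=0,1,2,\dots$:

1. If $C_n=\varnothing$, exit with failure.
2. If $\Gamma(C_n)\le\varepsilon$, exit with a policy attaining $\Gamma(C_n)$.
3. Otherwise draw $q_{n+1}$ from $\lambda_0$ with probability $\gamma$, and from any history-dependent acquisition rule with probability $1-\gamma$. Observe $Z_{n+1}$.

This is the source's algorithm in its exact branch (no solver or model error) and under its run conditions (every oracle returns, and there is no cap or optional exit). Write $\sigma$ for the exit time. Given the past, each query is drawn with probability at least $\rho=\gamma\min_q\lambda_0(q)$.

**Running example: a blind query.** Let $p\ge1$, let $X$ be the simplex on $\Theta=\{0,\dots,p\}$, and let $\mathrm{Gap}_\theta(x)=1-x_\theta$. Then $\Gamma(C)=1-1/|C|$. For $1-1/p\le\varepsilon<1-1/(p+1)$, the only conflict is $\Theta$. The single query plays a uniform action and records only that action. All models give it the same law, so $\varsigma_0\equiv0$.

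## 4 CERTIFICATION AND LEARNABILITY

All proofs are in Appendix A.

### 4.1 SAFETY OF A RETURNED POLICY

A returned policy serves every model in the current confidence set. It is therefore safe unless the true model has been removed.

**Proposition 4.1 (Coverage).** *Under every model $\theta^\star$, query rule and admissible selector,*
$$\mathbb P\{\theta^\star\notin C_n\text{ for some }n\}\le\delta/M.$$

### 4.2 GEOMETRY OF THE SEPARATION CONSTANT

A *profile of $\theta$* is a family $P=(P_q)_{q\in\mathcal Q}$ with $P_q\in\mathcal P_\theta(q)$. The ball of radius $r$ around it is

$$B(P,r)=\{\vartheta\in\Theta:\ \mathrm{dist}(P_q,\mathcal P_\vartheta(q))\le r\text{ for all }q\}.$$

**Lemma 4.2 (Separation is the first conflicting radius).**

*(a) An inclusion-minimal conflict has at most $p+1$ members.*

*(b) For $0\le r<\infty$, we have $\varsigma_0(\theta)\le r$ if and only if $B(P,r)$ is a conflict for some profile $P$ of $\theta$.*

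Part (a) is Helly's theorem. In part (b), "only if" at $r=0$ yields the impossibility result, and "if" at twice a confidence radius yields termination. Definition (3.1) is not used again.

### 4.3 TERMINATION ON ARBITRARY TRANSCRIPTS

**Proposition 4.3 (A surviving model limits the run).** *Let $\varsigma_0(\theta)>0$. However the transcripts are generated, Algorithm 1 satisfies, for every $n$,*
$$\mathbb P\{\sigma>n,\ \theta\in C_n\}\le|\mathcal Q|\exp\big(N^\star(\varsigma_0(\theta))-\rho n/2\big).$$

The model $\theta$ need not be the true one, and the selector need not be admissible. The only randomness used is that of the query draws.

### 4.4 THE MATCHED CHARACTERIZATION

**Theorem 4.4 (Anonymous, 2026, with slightly improved constants).** *In the setting of Section 3, let $\delta,\delta'\in(0,1)$.*

1. *(Coverage.) Under every query rule and admissible selector, $C_n$ contains the true model at all times with probability at least $1-\delta/M$.*

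2. *(Sufficiency.) Let the true model satisfy $\varsigma_0(\theta^\star)>0$, and put $N^\star=N^\star(\varsigma_0(\theta^\star))$. Under every admissible selector, with probability at least $1-\delta/M-\delta'$, Algorithm 1 returns a policy in $\mathcal U(\theta^\star)$ by episode*
$$n^\circ=\left\lceil\frac2\rho\Big(N^\star+\log\frac{|\mathcal Q|}{\delta'}\Big)\right\rceil\ \le\ n^\dagger=\left\lceil\frac54\max\Big\{\frac{2N^\star}\rho,\ \frac8\rho\log\frac{|\mathcal Q|}{\delta'}\Big\}\right\rceil.$$
*If $\min_\theta\varsigma_0(\theta)>0$, Algorithm 1 is $(\varepsilon,\delta)$-correct.*

3. *(Necessity.) If $\min_\theta\varsigma_0(\theta)=0$ and $\delta<1/\min\{M,p+1\}$, no transcript-only learner is $(\varepsilon,\delta)$-correct.*

*Hence, for $\delta<1/\min\{M,p+1\}$ and in particular for $\delta<1/(p+2)$, a transcript-only $(\varepsilon,\delta)$-correct learner exists if and only if $\min_\theta\varsigma_0(\theta)>0$.*

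Here $n^\dagger$ is the source's deadline (E.5). The wider range of $\delta$ in part 3 already appears in its Remark E.8.

That range cannot be enlarged in general. In the running example, observe one symbol and return the uniform policy on the other $p$ actions. This fails only when the symbol equals the true model. The learner is thus $(\varepsilon,1/(p+1))$-correct although $\varsigma_0\equiv0$.

The source also studies Algorithm 1′, which replaces an empty confidence set by a singleton. Its almost sure stopping (Proposition E.10(2) there) now follows with a rate.

**Corollary 4.5 (An exponential tail for the exit time).** *In the setting of Section 3, let $\varsigma_{\min}=\min_\theta\varsigma_0(\theta)>0$. However the transcripts are generated,*
$$\mathbb P\{\sigma>n\}\le M|\mathcal Q|\exp\big(N^\star(\varsigma_{\min})-\rho n/2\big),$$
*and Algorithm 1′ returns a policy at time $\sigma$.*

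The corollary concerns stopping alone. It says nothing about the quality of the policy when the true game has been removed or lies outside $\Theta$.

## 5 CONCLUSION

In the finite exact setting, both directions of the characterization turn on whether a small ball of models can be a conflict. If a ball of radius zero is a conflict, the opponent plays its center. If none is, the confidence set stops being a conflict after a fixed number of uses of each query. The source's restrictions remain: the equivalence needs an exact solver, a library containing the true game and small δ, and the converse covers only transcript-only learners. We do not claim that the deadline is optimal.

## A PROOFS OF THE MAIN RESULTS

To define every quantity for all $n$, extend a stopped run with queries from $\lambda_0$ and transcripts from a fixed profile (of the true model, when there is one). This changes nothing up to the exit.

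### A.1 COVERAGE

*Proof of Proposition 4.1.* For a Bernoulli variable $\xi$ with mean $u$, let $h(s)=\log\mathbb E e^{s(\xi-u)}$. Then $h(0)=h'(0)=0$ and $h''(s)=v(1-v)\le1/4$, where $v=ue^s/(1-u+ue^s)$. Hence $h(s)\le s^2/8$.

Fix a query $q$, a symbol $z$, a count $N$ and $s=\pm4\beta_N$. Let $I_t$ indicate that episode $t$ is among the first $N$ uses of $q$; it is $\mathcal G_t$-measurable. In the product

$$W_n=\prod_{t\le n}\exp\Big(I_t\big[s(\mathbf 1\{Z_t=z\}-\mu_t(z))-s^2/8\big]\Big),$$

the $t$-th factor has mean at most one given $\mathcal G_t$. So $\mathbb EW_n\le1$.

If $\theta^\star\notin C_n$, some $\widehat P_{q,N}$ with $N\le N_q(n)$ is farther than $\beta_N$ from $\mathcal P_{\theta^\star}(q)$. By convexity that set contains $N^{-1}\sum_{t\le n}I_t\mu_t$, so this average differs from $\widehat P_{q,N}$ by more than $\beta_N$ at some symbol $z$. With the matching sign of $s$,

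$$W_n>\exp(4N\beta_N^2-2N\beta_N^2)=e^{2N\beta_N^2}.$$

Markov's inequality, summed over $q$, $z$, $N$ and the sign, gives

$$\mathbb P\{\theta^\star\notin C_n\}\le2|\mathcal Q|S\sum_{N\ge1}e^{-2N\beta_N^2}=\frac\delta M\sum_{N\ge1}\frac1{N(N+1)}=\frac\delta M.$$

These events increase with $n$, so their union obeys the same bound. □

### A.2 GEOMETRY

*Proof of Lemma 4.2.* (a) Let $\Xi$ be a minimal conflict. For each $\vartheta\in\Xi$ choose $x_\vartheta\in\bigcap_{\vartheta'\in\Xi\setminus\{\vartheta\}}\mathcal U(\vartheta')$. If $|\Xi|>p+1$, there is a nonzero vector $a$ with $\sum a_\vartheta=0$ and $\sum a_\vartheta x_\vartheta=0$. Separating signs and normalizing gives a point $y$ in the convex hulls of both $\{x_\vartheta:a_\vartheta>0\}$ and $\{x_\vartheta:a_\vartheta<0\}$. Every $\vartheta\in\Xi$ is missing from one of the two index sets, so $y\in\mathcal U(\vartheta)$ by convexity. This contradicts that $\Xi$ is a conflict.

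(b) The minima over $P_q$ in (3.1) are attained, separately for each query. Thus $\varsigma_0(\theta)\le r$ says exactly that, for some profile $P$ of $\theta$, the ball $B(P,r)$ contains a conflict anchored at $\theta$. Such a ball is itself a conflict. Conversely, if $B(P,r)$ is a conflict, take a minimal conflict inside it and add $\theta$, which lies in the ball. By (a), the result is anchored at $\theta$. □

### A.3 TERMINATION

*Proof of Proposition 4.3.* Write $N^\star=N^\star(\varsigma_0(\theta))$ and choose $L\in\mathcal T\cap[N^\star,5N^\star/4]$. Then $2\beta_L<\varsigma_0(\theta)$. Also $2^L\le e^{N^\star}$, since $2^{5/4}<e$.

Suppose that $\theta\in C_n$ and that $N_q(n)\ge L$ for every $q$. Then $\theta$ has a profile $P$ with each $P_q$ within $\beta_L$ of $\widehat P_{q,L}$. The triangle inequality gives $C_n\subseteq B(P,2\beta_L)$. By Lemma 4.2(b) this ball is not a conflict, so $\sigma\le n$. On every path, therefore,

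$$\mathbf 1\{\sigma>n,\ \theta\in C_n\}\le\sum_{q}2^{L-N_q(n)}.\tag{A.1}$$

In each episode, a given term on the right is halved with conditional probability at least $\rho$ and is otherwise unchanged. The mean of the sum is thus at most

$$|\mathcal Q|\,2^L(1-\rho/2)^n\le|\mathcal Q|\,e^{N^\star-\rho n/2}.\qquad\square$$

### A.4 THE CHARACTERIZATION

*Proof of Theorem 4.4.* Part 1 is Proposition 4.1.

*Part 2.* Discard the event that $\theta^\star$ is ever removed and the event $\{\sigma>n^\circ,\ \theta^\star\in C_{n^\circ}\}$. By Propositions 4.1 and 4.3, their probabilities are at most $\delta/M$ and $\delta'$. On the remaining paths $\sigma\le n^\circ$ and $\theta^\star\in C_\sigma$. The algorithm then returns a policy $x$ with $\mathrm{Gap}_{\theta^\star}(x)\le\Gamma(C_\sigma)\le\varepsilon$.

Taking $\delta'=\delta/2$ under each model gives $(\varepsilon,\delta)$-correctness. Finally, with $\ell=\log(|\mathcal Q|/\delta')$,

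$$2N^\star+2\ell=\tfrac45\cdot\tfrac52N^\star+\tfrac15\cdot10\ell\le\max\{\tfrac52N^\star,\,10\ell\},$$

so $n^\circ\le n^\dagger$.

*Part 3.* By Lemma 4.2 at $r=0$, some ball $B(P,0)$ contains a conflict $\Xi$ with $|\Xi|\le\min\{M,p+1\}$. The sets $\mathcal P_\vartheta(q)$ are closed, so $P$ is a profile of every $\vartheta\in\Xi$.

Let the opponent answer each query $q$ with a fresh draw from $P_q$. This selector is admissible under all models of $\Xi$, and it gives the run of a transcript-only learner the same law under each. Since $\Xi$ is a conflict, the events "no policy in $\mathcal U(\vartheta)$ is returned", for $\vartheta\in\Xi$, cover all outcomes. Correctness would bound each of their probabilities by $\delta$, giving $1\le|\Xi|\delta<1$. □

*Proof of Corollary 4.5.* If $\sigma>n$, then $C_n$ contains some model. Sum Proposition 4.3 over $\Theta$, using that $N^\star$ is nonincreasing. Algorithm 1′ agrees with Algorithm 1 before time $\sigma$. At that time it returns a policy, because a singleton is not a conflict. □

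**Additional tests.** The source's Theorem E.7 also allows intersecting $C_n$ with another confidence sequence, of error $\delta_2$ say. The proof of Proposition 4.3 applies unchanged when the algorithm uses subsets of $C_n$. Hence Corollary 4.5 still holds, and the deadline in part 2 holds with failure probability at most $\delta/M+\delta_2+\delta'$. Taking $\delta'=\delta/2$ gives correctness at the total budget $\delta+\delta_2$.

## B INHERITED AND NEW STEPS

Four ideas are taken from the source: averaging the selected laws inside a convex set, moving from the empirical law to a nearby admissible law, adding an anchor to a Helly family, and playing a common law for the converse. Lemma 4.2(b) is related to the source's Proposition B.11, an anchored Helly formula for divergences. The losses in the running example extend those of its Remark B.17. The factor $1/M$ in coverage comes from omitting a union bound over models that was not needed.

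The new steps are the use of one ball lemma for both directions and the pathwise inequality (A.1). The table shows what they replace.

| Step | Source | This note |
|---|---|---|
| Coverage | Stopping times for the uses of a query, then Azuma–Hoeffding (Theorem E.6(1)) | The same exponential moment, as one product over episodes |
| Role of separation | Lemma E.5 for zero separation; Theorem E.6(2) for each separated conflict; Helly steps in Theorem E.7 and Remark E.8 | Lemma 4.2 |
| Deadline | Stochastic comparison of adaptive counts with binomials, a multiplicative Chernoff bound and a union bound | The mean of (A.1) |
| Correctness | Theorem 4.1 and the limit $\delta'\downarrow0$ | The choice $\delta'=\delta/2$ |
| Converse | Theorem 4.3 | The same argument, on a ball of radius zero |
| Almost sure stopping of Algorithm 1′ | Lévy's Borel–Cantelli lemma, almost sure convergence of frequencies, a convergent subsequence and another Helly step (Proposition E.10(2)) | Proposition 4.3 summed over models |
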